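# HALF-SPACE CRITERIA FOR PARAMETERIZED SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak saddle points of a vector function with respect to a solid convex cone that depends on both strategies. The existence theorem of D. I. Duca and E. Duca for this problem is shown to fail as stated. For coercive, naturally quasiconvex-quasiconcave functions on convex sets, we prove existence without differentiability in three cases.

1. The function is continuous, and the cones along each row and along each column lie in a half-space.
2. The function is separately semicontinuous, and the cones along each cross (a row together with a column) lie in a half-space.
3. The function is separately semicontinuous, and all the cones lie in one half-space.

In the first two cases the interior of the cone must have open graph in each variable. The three cone conditions are distinct. When that graph is jointly open, each is also necessary for the solvability of all problems of its class obtained by reparameterizing the cone. The reparameterizations are continuous and affine in the first two cases and may be discontinuous in the third.

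*Mathematics Subject Classification.* Primary 90C29; Secondary 49J35, 91A10.

*Key words and phrases.* Parameterized saddle point, moving cone, Sion's theorem, vector variational inequality.

## 1. Introduction

A real function $F$ on a product $A\times B$ has a saddle point at $(x^0,y^0)$ when

$$F(x^0,y)\le F(x^0,y^0)\le F(x,y^0)\quad\text{for all }(x,y)\in A\times B. \tag{1.1}$$

If $F$ is the loss of the player who chooses $x$ in a zero-sum game, (1.1) says that neither player gains by deviating alone.

Existence goes back to von Neumann [11] for bilinear functions on simplices. Sion [14] obtained it on compact convex sets for functions that are quasiconvex and lower semicontinuous in $x$, and quasiconcave and upper semicontinuous in $y$. His theorem does not need joint continuity, so it can be used in weak topologies.

For vector functions ordered by a fixed cone, existence theorems were given by Nieuwenhuis [12], by Tanaka [15], [16], and by Chadli and Mahdioui [3], among others. Natural quasiconvexity and cone semicontinuity, which we adapt below, are the notions used in [15], [16].

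Kazmi and Khan [9] approached the problem through vector variational inequalities, and Kimura and Tanaka [10] let the cone depend on one parameter. D. I. Duca and E. Duca [4] introduced a cone $C(x,y)$ depending on both strategies. It is evaluated at the deviating strategy, as for the nondominated points of Yu [18] (see also [5]). This differs from systems of vector equilibrium problems such as [1], where the cone is evaluated at the solution.

The existence theorem [4, Theorem 4.6] asserts that a saddle point exists when $F$ is convex and differentiable in $x$ and $C$ does not depend on $x$. It is not correct as stated. Examples 2.2 and 2.3 show that one needs both a hypothesis on $F(x,\cdot)$ and a compatibility condition on the cones.

In this paper we determine the compatibility condition for cones that move in both variables. We assume that $A$ and $B$ are convex and that $F$ is coercive and naturally quasiconvex-quasiconcave. The answer depends on how much continuity is available. Below, "regular" means that $\operatorname{int}C$ has open graph.

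| Function $F$ | Cone $C$ | Cones that must lie in a common half-space |
|---|---|---|
| continuous | regular | (H1) those of each row, and those of each column |
| separately semicontinuous | regular | (H2) those of each cross |
| separately semicontinuous | arbitrary | (H3) all of them |

Theorem 4.4 proves that these conditions are sufficient. Theorem 4.7 proves that each is necessary for the solvability of all problems of its class obtained by reparameterizing the given cone. Theorem 4.8 removes the reparameterization in the first two lines, for infinite-dimensional closed convex sets in Banach spaces. We do not claim necessity for a fixed pair of finite-dimensional sets without reparameterization.

On compact sets, sufficiency of (H3) is just Sion's theorem for one scalarization. Sufficiency of (H1) uses Browder's partition of unity argument [2], as in the maximal element theorems of [17] and [1]. Passing to the convex hull of a family of cones is standard for variable orderings [18], [5], and a characterization by solvability on all compact convex subsets was given for Minty inequalities by John [8].

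To our knowledge, the new results are the extension of Sion's theorem under (H2), where no single scalarization need exist, and the three converses.

Section 2 states the problem and gives the counterexamples to [4]. Section 3 contains definitions and lemmas. Section 4 proves the necessary conditions, the existence theorem and the characterizations.

## 2. Problem formulation

Throughout, $X,Y,Z$ are real Hausdorff topological linear spaces, and $Z^*$ is the continuous dual of $Z$. The sets $A\subseteq X$ and $B\subseteq Y$ are nonempty and convex. The values of $C:A\times B\to2^Z$ are convex cones that contain $0$ and have nonempty interior. They need not be closed or pointed.

**Definition 2.1** ([4]). A point $(x^0,y^0)\in A\times B$ is a *parameterized weak $C$-saddle point* of $F:A\times B\to Z$ if

$$F(x^0,y^0)-F(x,y^0)\notin\operatorname{int}C(x,y^0)\quad\text{for all }x\in A, \tag{2.1}$$

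$$F(x^0,y)-F(x^0,y^0)\notin\operatorname{int}C(x^0,y)\quad\text{for all }y\in B. \tag{2.2}$$

The problem of finding such a point is denoted by (PVSPP). A strategy $x$ violating (2.1), or $y$ violating (2.2), is said to *dominate* $(x^0,y^0)$.

Let $T(x^0)$ be the set of all $y^0\in B$ satisfying (2.2). The associated variational inequality (PVVIP) asks for $x^0\in A$ and $y^0\in T(x^0)$ such that

$$\langle\nabla_xF(x^0,y^0),x-x^0\rangle\notin-\operatorname{int}C(x,y^0)\quad\text{for all }x\in A.$$

The hypotheses of [4, Theorem 4.6] are as follows. The spaces $X,Z$ are normed, $A$ is closed and convex, and $B$ is compact. The multifunction $C$ is closed and has solid pointed closed convex cone values. Each $F(\cdot,y)$ is convex with respect to $C(\cdot,y)$, and $\nabla_xF$ exists and is continuous. Finally, there are a compact set $U$ and a point $\widehat u\in A\cap U$ with

$$\langle\nabla_xF(u,y),\widehat u-u\rangle\in-\operatorname{int}C(u,y)\quad\text{for all }u\in A\setminus U,\ y\in T(u). \tag{2.3}$$

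That theorem asserts the existence of $x^0\in A$ and $y^0\in T(x^0)$ with

$$\langle\nabla_xF(x^0,y^0),x-x^0\rangle\notin-\operatorname{int}C(x^0,y^0)\quad\text{for all }x\in A. \tag{2.4}$$

It also asserts that (PVSPP) is solvable when $C$ does not depend on $x$. The next two examples satisfy all its hypotheses, with $U=A$.

**Example 2.2.** Let $A=B=[-1,1]$, $Z=\mathbb R$, $C\equiv[0,\infty)$ and $F(x,y)=(x-y)^2$. Taking $x=y^0$ in (2.1) or (2.4) gives $x^0=y^0$. But then $y^0\notin T(x^0)$, so both assertions fail.

**Example 2.3.** Let $A=B=[0,1]$, $Z=\mathbb R^2$ and $F(x,y)=(y,0)$. Let $C(x,y)$ be the closed sector of half-angle $\pi/16$ whose axis has polar angle $\pi(1-y)$. The strategy $y=1$ dominates every point with $y^0<1$, and $y=0$ dominates every point with $y^0>0$. Hence $T(x)$ is empty for all $x$, although $F$ is linear.

The proof in [4] overlooks that $T(x)$ may be empty. Also, the point $y^0$ supplied there by the Fan–KKM theorem depends on the test point $x$.

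## 3. Definitions and preliminary results

**Definition 3.1.** A family of cones is *one-sided* if some nonzero $\lambda\in Z^*$ is nonnegative on all its members. We consider three conditions.

- **(H1)** For each $(x,y)$, each of the families $\{C(x',y):x'\in A\}$ and $\{C(x,y'):y'\in B\}$ is one-sided.
- **(H2)** For each $(x,y)$, the union of these two families, called the *cross* at $(x,y)$, is one-sided.
- **(H3)** The family of all values of $C$ is one-sided.

Clearly (H3) implies (H2), and (H2) implies (H1).

**Lemma 3.2.** *A nonempty family of solid convex cones fails to be one-sided if and only if there are vectors $d_1,\dots,d_p$, $p\ge1$, each interior to a member of the family, with $d_1+\dots+d_p=0$.*

*Proof.* A nonzero functional that is nonnegative on a cone is positive on its interior. So a one-sided family admits no such relation.

Conversely, the finite nonempty sums of interior vectors form an open convex set, stable under multiplication by positive numbers. If this set misses $0$, some $\lambda\in Z^*$ is positive on it [13, Theorem 3.4]. A solid convex cone lies in the closure of its interior, so $\lambda$ is nonnegative on each member. □

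**Definition 3.3.** We call $C$ *regular* if $\{(x,y,z):z\in\operatorname{int}C(x,y)\}$ is open in $A\times B\times Z$. We call it *separately regular* if each of the multifunctions $\operatorname{int}C(\cdot,y)$ and $\operatorname{int}C(x,\cdot)$ has open graph.

**Example 3.4.** The three conditions differ, already for regular cones on $A=B=[0,1]$.

i) In $\mathbb R^2$, let $C(x,y)$ be the closed sector of half-angle $\pi/16$ whose axis has polar angle $3\pi(x+y)/4$. With one variable fixed, the cones fill a sector of angle $7\pi/8$, so (H1) holds. The cross at $(0,1)$ contains the opposite cones $C(0,0)$ and $C(1/3,1)$, so (H2) fails.

ii) In $\mathbb R^3$, take coplanar unit vectors $d_1,d_2,d_3$ with sum zero, and a unit normal $e$ to their plane. Take continuous functions $\varphi_1,\varphi_2,\varphi_3:[0,1]\to[0,1]$ with disjoint supports, each attaining the value $1$. Let $C(x,y)$ be generated by the closed ball of radius $1/10$ centered at

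$$e+\sum_{i=1}^3\varphi_i(x)\varphi_i(y)(d_i-e).$$

Each $d_i$ is interior to some value of $C$, so (H3) fails. On any cross, the centers lie in $\operatorname{conv}\{e,d_i,d_j\}$ for some $i\ne j$. The functional $\langle e+2d_i+2d_j,\cdot\rangle$ equals $1$ on this triangle and has norm $\sqrt5<10$. Hence (H2) holds.

**Definition 3.5.** Let $f:A\to Z$, and let $G:A\to2^Z$ have convex cone values.

We say that $f$ is *naturally quasiconvex* with respect to $G$ if, for all $x_1,x_2\in A$ and $t\in[0,1]$, there is $\mu\in[0,1]$ such that

$$(1-\mu)f(x_1)+\mu f(x_2)-f(x_t)\in G(x_t),\qquad x_t=(1-t)x_1+tx_2.$$

Convexity in the sense of [4] is the case $\mu=t$.

We say that $f$ is *lower semicontinuous* with respect to $G$ if, for each $x^0\in A$ and each neighborhood $V$ of $0$, we have $f(x)-f(x^0)\in V+G(x)$ for all $x$ near $x^0$.

The function $F$ is *quasiconvex-concave* if every $F(\cdot,y)$ is naturally quasiconvex with respect to $C(\cdot,y)$, and every $-F(x,\cdot)$ is so with respect to $C(x,\cdot)$. It is *separately semicontinuous* if the same functions are lower semicontinuous with respect to the same cones.

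Let $F$ be quasiconvex-concave. If $\lambda\in Z^*$ is nonnegative on $C(x',y)$ for all $x'$, the real function $\lambda F(\cdot,y)$ is quasiconvex. If $\lambda$ is nonnegative on $C(x,y')$ for all $y'$, then $\lambda F(x,\cdot)$ is quasiconcave.

For every $C$, a *biaffine* function (one that is affine in each variable) is quasiconvex-concave, and a separately continuous function is separately semicontinuous.

**Definition 3.6.** The function $F$ is *coercive* if there are nonempty compact convex sets $A_0\subseteq A$, $B_0\subseteq B$ and a compact set $Q\subseteq A\times B$ such that each $(x,y)\in(A\times B)\setminus Q$ satisfies one of the following:

i) $F(x,y)-F(x',y)\in\operatorname{int}C(x'',y)$ for some $x'\in\operatorname{conv}(A_0\cup\{x\})$ and $x''\in A$;

ii) $F(x,y')-F(x,y)\in\operatorname{int}C(x,y'')$ for some $y'\in\operatorname{conv}(B_0\cup\{y\})$ and $y''\in B$.

If $A$ and $B$ are compact, every function is coercive.

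**Definition 3.7.** A *majorant* of $C$ is a pair of multifunctions $K_1,K_2:A\times B\to2^Z$ with open graphs such that:

i) their values are convex, stable under multiplication by positive numbers, and do not contain $0$;

ii) $\operatorname{int}C(x',y)\subseteq K_1(x,y)$ and $\operatorname{int}C(x,y')\subseteq K_2(x,y)$ for all $x,x'\in A$ and $y,y'\in B$.

For each value $K$ of $K_1$ or $K_2$, we have $K+\operatorname{cl}K\subseteq K$, and some element of $Z^*$ is positive on $K$.

**Lemma 3.8.** *If $C$ is separately regular and (H1) holds, then $C$ has a majorant. If $C$ is separately regular and (H2) holds, or if (H3) holds, then $C$ has a majorant with $K_1=K_2$.*

*Proof.* Under (H1), let $K_1(x,y)$ consist of the finite nonempty sums of vectors from $\bigcup_{x'}\operatorname{int}C(x',y)$, and define $K_2$ symmetrically. Under (H2), let $K_1(x,y)=K_2(x,y)$ consist of such sums taken over the whole cross. By Lemma 3.2, these sets miss $0$.

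To see that the graphs are open, let $z^0=d_1+\dots+d_p$ be such a sum at $(x^0,y^0)$. Each $d_i$ lies in a set $\operatorname{int}C(x_i,y^0)$ or $\operatorname{int}C(x^0,y_i)$. For $(x,y,z)$ near $(x^0,y^0,z^0)$, separate regularity places the vectors $d_1+z-z^0,d_2,\dots,d_p$ in the corresponding sets $\operatorname{int}C(x_i,y)$ or $\operatorname{int}C(x,y_i)$. Their sum is $z$.

Under (H3), take $K_1=K_2\equiv\{z:\lambda z>0\}$, where $\lambda$ is the common functional. □

The next two lemmas serve to construct problems without solutions.

**Lemma 3.9.** *Let $D$ be the closed unit ball of a Euclidean space, and let $\delta,R>0$. Put $\varepsilon=\delta/(\delta^2+R^2)$ and $\rho=R/\sqrt{\delta^2+R^2}<1$. If $u\in D$, $|d|\le R$ and $\langle u,d\rangle\ge0$, then*

$$u-\varepsilon(d+\delta u)\in\rho D.$$

*Proof.* Since $1-\varepsilon\delta=\rho^2$, we have $|\rho^2u-\varepsilon d|^2\le\rho^4+\varepsilon^2R^2=\rho^2$. □

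For a polytope $S$ and a point $s\in S$, put

$$\Omega(s,S)=\operatorname{conv}\big((D\times\{s\})\cup(\rho D\times S)\big).$$

This set is compact, convex and finite-dimensional. Since $\rho<1$,

$$(u,a)\in\Omega(s,S)\ \text{ and }\ |u|=1\quad\Longrightarrow\quad a=s. \tag{3.1}$$

**Lemma 3.10.** *Let $H$ be the closed unit ball of $L^2[0,1]$ with the weak topology, and let $m(r)=(1-r)/3$. The function*

$$g(h,k)=-\int_0^1\big(r\,h(r)k(r)+m(r)h(r)+m(r)k(r)\big)\,dr$$

*is biaffine and separately continuous on $H\times H$. There is no $(h,k)\in H\times H$ such that $h$ minimizes $g(\cdot,k)$ and $k$ minimizes $g(h,\cdot)$.*

*Proof.* Only the last assertion needs proof. Suppose that $(h,k)$ is such a pair. Since $m/r\notin L^2$, the numbers $\alpha=\|rk+m\|$ and $\beta=\|rh+m\|$ are positive, and $\beta\le2$. Minimality gives

$$\alpha h=rk+m,\qquad\beta k=rh+m,\qquad\|h\|=1.$$

Eliminating $k$, we get $(\alpha\beta-r^2)h=(\beta+r)m$.

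If $\alpha\beta<1$, then $h$ has a pole at $\sqrt{\alpha\beta}\in(0,1)$, so $h\notin L^2$. If $\alpha\beta\ge1$, then almost everywhere

$$0\le h\le\frac{\beta+r}{3(1+r)}\le\frac23,$$

contrary to $\|h\|=1$. □

**Definition 3.11.** A *lifting* consists of nonempty compact convex sets $A',B'$ in Hausdorff topological linear spaces, together with continuous affine maps $\sigma:A'\to A$ and $\tau:B'\to B$. The *lifted problem* for $F:A'\times B'\to Z$ is (PVSPP) with the cone $C'(x,y)=C(\sigma x,\tau y)$.

The cone $C'$ inherits regularity and each of (H1), (H2), (H3) from $C$. The last three properties are inherited even for arbitrary maps $\sigma,\tau$.

## 4. Main results

**Theorem 4.1.** *The following statements hold.*

i) *If (H1) fails, there are a lifting with finite-dimensional $A',B'$ and a continuous biaffine function $F$ whose lifted problem has no solution.*

ii) *If $C$ is regular and (H2) fails, there are a lifting and a separately continuous biaffine function $F$ whose lifted problem has no solution. The sets $A',B'$ are closed bounded convex subsets of separable Hilbert spaces, with the weak topology.*

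iii) *If (H3) fails, the conclusion of i) holds with $\sigma$ a map taking finitely many values, in place of a continuous affine map.*

*In i) and ii), the sets $\sigma(A')$ and $\tau(B')$ are polytopes. If $C$ is regular, these two problems remain unsolvable when $\sigma,\tau$ are replaced by continuous maps into $A,B$ that are uniformly close enough to them.*

*Proof.* In each part we choose a finite-dimensional subspace $L\subseteq Z$ and give it a scalar product, with closed unit ball $D$. The number $R>0$ bounds the norms of the finitely many vectors chosen. Once $\delta$ is fixed, $\varepsilon$ and $\rho$ are as in Lemma 3.9.

i) After exchanging the players and changing the sign of $F$ if necessary, Lemma 3.2 gives $t\in B$, points $s_i\in A$ and vectors $d_i\in\operatorname{int}C(s_i,t)$ with $\sum_i d_i=0$. Let $L$ be the span of the $d_i$, and choose $\delta>0$ with

$$d_i+\delta D\subseteq\operatorname{int}C(s_i,t)\quad\text{for all }i. \tag{4.1}$$

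Put

$$A'=D\times\operatorname{conv}\{s_i\},\qquad B'=\{t\},\qquad\sigma(u,a)=a,\qquad\tau(t)=t,\qquad F((u,a),t)=u.$$

For each $(u,a)\in A'$, some index $i$ has $\langle u,d_i\rangle\ge0$. Then $(u-\varepsilon(d_i+\delta u),s_i)$ belongs to $A'$ by Lemma 3.9, and it dominates $((u,a),t)$ by (4.1).

ii) By i), we may assume that (H1) holds. Let the cross at $(s,t)$ fail to be one-sided. The relation from Lemma 3.2 must then involve both parts of the cross. So there are $d_i\in\operatorname{int}C(s_i,t)$ and $d'_j\in\operatorname{int}C(s,t_j)$ with

$$w:=\sum_{i=1}^pd_i=-\sum_{j=1}^qd'_j,\qquad p,q\ge1.$$

Put $S_1=\operatorname{conv}\{s,s_1,\dots,s_p\}$ and $S_2=\operatorname{conv}\{t,t_1,\dots,t_q\}$. By regularity and compactness, we can choose $L$ so that it contains all the $d_i,d'_j$ and

$$L\cap\operatorname{int}C(a,b)\ne\emptyset\quad\text{for all }(a,b)\in S_1\times S_2. \tag{4.2}$$

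Choose $\delta>0$ with

$$d_i+\delta D\subseteq\operatorname{int}C(s_i,t),\qquad d'_j+\delta D\subseteq\operatorname{int}C(s,t_j)\quad\text{for all }i,j. \tag{4.3}$$

Take $H$ and $g$ from Lemma 3.10, and put

$$A'=\Omega(s,S_1)\times H,\qquad B'=\Omega(t,S_2)\times H.$$

For $x=(u,a,h)\in A'$ and $y=(v,b,k)\in B'$, define

$$\sigma x=a,\qquad\tau y=b,\qquad F(x,y)=u-v+g(h,k)w.$$

Since $-F(x,y)=v-u+g(h,k)(-w)$, the construction is symmetric in the players, with $-w=\sum_j d'_j$ in the role of $w$.

Suppose that $(x,y)$ is a solution. We first claim that

$$F\big((u^*,s,h^*),y\big)\ne F(x,y)\quad\text{whenever }|u^*|<1\text{ and }h^*\in H. \tag{4.4}$$

Suppose that equality holds. By (4.2), pick $e\in L\cap\operatorname{int}C'(x,y)$. For small $c>0$, the point $x''=(u^*-ce,s,h^*)$ lies in $A'$, and $F(x,y)-F(x'',y)=ce$. For $x_\theta=(1-\theta)x+\theta x''$ we obtain

$$F(x,y)-F(x_\theta,y)=\theta ce.$$

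By regularity, this vector lies in $\operatorname{int}C'(x_\theta,y)$ for small $\theta>0$. So $x_\theta$ dominates, and this contradiction proves (4.4).

Taking $(u^*,h^*)=(u,h)$ in (4.4) shows that $|u|=1$. By symmetry, $|v|=1$. Hence $a=s$ and $b=t$ by (3.1).

Next, $\langle u,w\rangle<0$. Otherwise $\langle u,d_i\rangle\ge0$ for some $i$. Then $(u-\varepsilon(d_i+\delta u),s_i,h)$ belongs to $A'$ by Lemma 3.9, and it dominates by (4.3).

Finally, $h$ minimizes $g(\cdot,k)$. Otherwise, since $g(\cdot,k)$ is affine, for every small $\theta>0$ there is $h^*\in H$ with $g(h^*,k)=g(h,k)-\theta$. Put $u^*=u+\theta w$. For small $\theta$ we have $|u^*|<1$, because $\langle u,w\rangle<0$. But $F((u^*,s,h^*),y)=F(x,y)$, contrary to (4.4).

By symmetry, $k$ minimizes $g(h,\cdot)$. This contradicts Lemma 3.10.

iii) Take $d_i\in\operatorname{int}C(s_i,t_i)$ with $\sum_i d_i=0$, and choose $e_i\in\operatorname{int}C(s_i,t_1)$. Let $L$ be the span of all the $d_i,e_i$. Choose $\delta>0$ with

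$$d_i+2\delta D\subseteq\operatorname{int}C(s_i,t_i),\qquad e_i+\delta D\subseteq\operatorname{int}C(s_i,t_1)\quad\text{for all }i. \tag{4.5}$$

Put $A'=D$, $B'=\Omega(t_1,\operatorname{conv}\{t_i\})$ and $\tau(v,b)=b$. For $h\in D$, let $i(h)=1$ if $|h|<1$. If $|h|=1$, let $i(h)$ be the least index $i$ with $\langle h,d_i\rangle\le0$. Define

$$\sigma h=s_{i(h)},\qquad F(h,(v,b))=-v+\kappa\langle h,v\rangle e_1,\qquad\kappa=\frac{\delta}{R(R+\delta)}.$$

If $\theta>0$, $|z|\le R+\delta$ and $(v-\theta z,b')\in B'$, then

$$F(h,(v-\theta z,b'))-F(h,(v,b))=\theta\big(z-\kappa\langle h,z\rangle e_1\big)\in\theta(z+\delta D). \tag{4.6}$$

Suppose that $(h,(v,b))$ is a solution, and write $i=i(h)$. If $|v|<1$, then $(v-\theta e_i,t_1)$ dominates for small $\theta>0$, by (4.5) and (4.6). So $|v|=1$, and $b=t_1$ by (3.1).

If $h\ne-v$, there is $h'$ with $|h'|<1$ and $\langle h',v\rangle<\langle h,v\rangle$. It dominates, because $\sigma h'=s_1$ and $e_1\in\operatorname{int}C(s_1,t_1)$.

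Hence $h=-v$, and so $\langle v,d_i\rangle\ge0$. Now $(v-\varepsilon(d_i+\delta v),t_i)$ belongs to $B'$ by Lemma 3.9, and it dominates by (4.5) and (4.6). This is a contradiction.

It remains to prove stability. The arguments in i) and ii) use $\sigma,\tau$ only through their continuity and through (4.1)–(4.3). If $C$ is regular, the inclusions (4.1) and (4.3) survive small changes of the arguments of $C$, since their left sides are compact. Also, the set of points at which $\operatorname{int}C$ meets $L$ is open, so (4.2) holds on a neighborhood of the compact set $S_1\times S_2$. The same arguments therefore apply to all sufficiently close continuous maps. □

For the converse direction we need the following fixed point theorem.

**Theorem 4.2** (Kakutani–Fan–Glicksberg [6], [7]). *Let $P$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multifunction $P\to2^P$ with closed graph and nonempty convex values has a fixed point.*

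**Theorem 4.3.** *Let $(K_1,K_2)$ be a majorant of $C$, and let $F$ be quasiconvex-concave and coercive. Assume one of the following:*

i) *$F$ is continuous;*

ii) *$K_1=K_2=:K$, and $F$ is separately semicontinuous.*

*Then there is $(x^0,y^0)\in A\times B$ such that, for all $x\in A$ and $y\in B$,*

$$F(x^0,y^0)-F(x,y^0)\notin K_1(x^0,y^0),\qquad F(x^0,y)-F(x^0,y^0)\notin K_2(x^0,y^0). \tag{4.7}$$

*Proof.* For $(x',y')\in A\times B$, define $W(x',y')\subseteq A\times B$ as follows. In case i), it consists of the points $(x,y)$ with

$$F(x,y)-F(x',y)\notin K_1(x,y)\quad\text{and}\quad F(x,y')-F(x,y)\notin K_2(x,y).$$

In case ii), it consists of the points $(x,y)$ with

$$F(x,y')-F(x',y)\notin K(x,y).$$

A point $(x^0,y^0)$ common to all these sets satisfies (4.7). In case ii), this is seen by taking $y'=y^0$ and then $x'=x^0$.

*Step 1. The sets $W(x',y')$ are closed.*

This is clear in case i). In case ii), suppose that $z=F(\bar x,y')-F(x',\bar y)\in K(\bar x,\bar y)$. There is a neighborhood $V$ of $0$ such that $z+V+V\subseteq K(x,y)$ for all $(x,y)$ near $(\bar x,\bar y)$. For $(x,y)$ near enough, semicontinuity gives

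$$F(x,y')-F(x',y)\in z+V+V+C(x,y')+C(x',y)\subseteq K(x,y),$$

because both cones lie in $\operatorname{cl}K(x,y)$. So the complement of $W(x',y')$ is open.

*Step 2. A common point exists in case i) when $A$ and $B$ are compact.*

Otherwise, finitely many open sets

$$M_i=\{(x,y):F(x,y)-F(x_i,y)\in K_1(x,y)\},$$

$$N_j=\{(x,y):F(x,y_j)-F(x,y)\in K_2(x,y)\}$$

cover $A\times B$, and we may take both lists nonempty. Let $\{a_i\}\cup\{b_j\}$ be a subordinate partition of unity. Put $a=\sum_i a_i$, $b=\sum_j b_j$ and

$$\Phi=\left(\frac{x+\sum_ia_ix_i}{1+a},\ \frac{y+\sum_jb_jy_j}{1+b}\right). \tag{4.8}$$

This is a continuous self-map of $\operatorname{conv}\{x_i\}\times\operatorname{conv}\{y_j\}$, so it has a fixed point $(x,y)$. At this point $a+b=1$, and by symmetry we may suppose $a>0$. Then $x$ is a convex combination of those $x_i$ for which $a_i>0$.

Choose $\lambda\in Z^*$ positive on $K_1(x,y)$. Then $\lambda F(x_i,y)<\lambda F(x,y)$ for each of these $x_i$. This contradicts the quasiconvexity of $\lambda F(\cdot,y)$.

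*Step 3. A common point exists in case ii) when $A$ and $B$ are compact.*

We make both the scalarizing functional and the value of the game unknowns of the fixed point problem.

Since $K$ has open graph, there are a finite open cover $\{O_l\}$ of $A\times B$, vectors $e_l$ and a symmetric neighborhood $V$ of $0$ such that $e_l+V\subseteq K(x,y)$ on $O_l$. Combining the $e_l$ by a subordinate partition of unity gives a continuous map $e:A\times B\to Z$ with

$$e(x,y)+V\subseteq K(x,y)\quad\text{for all }(x,y).$$

Put

$$\Lambda(x,y)=\{\lambda\in Z^*:\lambda\ge0\text{ on }K(x,y),\ \lambda e(x,y)=1\}.$$

This set is nonempty and convex, and its elements are positive on $K(x,y)$. It is contained in

$$V^\circ=\{\lambda\in Z^*:|\lambda|\le1\text{ on }V\},$$

which is convex, equicontinuous and weak\* compact [13, Theorem 3.15]. We give $V^\circ$ the weak\* topology.

The graph $\Gamma$ of $\Lambda$ is closed in $A\times B\times V^\circ$. Indeed, the sign condition passes to limits because $K$ has open graph, and the normalization passes to limits by equicontinuity. Thus $\Gamma$ is compact.

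For fixed $y'$, the function $(x,y,\lambda)\mapsto\lambda F(x,y')$ is lower semicontinuous on $\Gamma$. To see this, fix $\bar x\in A$ and $\eta>0$. For $x$ near $\bar x$,

$$F(x,y')\in F(\bar x,y')+\eta V+C(x,y').$$

Every $\lambda\in\Lambda(x,y)$ is nonnegative on $C(x,y')$, so $\lambda F(x,y')\ge\lambda F(\bar x,y')-\eta$. The right side is continuous in $\lambda$, which proves the claim. Similarly, for fixed $x'$, the function $\lambda F(x',y)$ is upper semicontinuous on $\Gamma$.

Let $J=[-1,1]$, and let $\alpha:J\to[-\infty,+\infty]$ be an increasing homeomorphism. The sets

$$M(x')=\{(x,y,\lambda,r)\in\Gamma\times J:\lambda F(x',y)<\alpha(r)\},$$

$$N(y')=\{(x,y,\lambda,r)\in\Gamma\times J:\lambda F(x,y')>\alpha(r)\}$$

are open in $\Gamma\times J$. At a point outside all of them,

$$\lambda F(x,y')\le\alpha(r)\le\lambda F(x',y)\quad\text{for all }x',y',$$

and then $(x,y)$ lies in every $W(x',y')$. It is therefore enough to show that these sets do not cover $\Gamma\times J$.

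Suppose that they do. Take a finite subcover $\{M(x_i)\}\cup\{N(y_j)\}$ and a subordinate partition of unity $\{a_i\}\cup\{b_j\}$. By Tietze's theorem, extend these functions to nonnegative continuous functions on $A\times B\times V^\circ\times J$. Define $a$, $b$ and $\Phi$ as in (4.8); they now depend on $(x,y,\lambda,r)$. Let $\pi:\mathbb R\to J$ be the nearest point map.

Theorem 4.2 applies to the multifunction

$$(x,y,\lambda,r)\longmapsto\{\Phi(x,y,\lambda,r)\}\times\Lambda(x,y)\times\{\pi(r-a+b)\}$$

on $\operatorname{conv}\{x_i\}\times\operatorname{conv}\{y_j\}\times V^\circ\times J$. Let $(x,y,\lambda,r)$ be a fixed point. It lies in $\Gamma\times J$, so $a+b=1$ there.

If $r=1$, then $\alpha(r)=+\infty$, so $b=0$ and $\pi(r-a+b)=0\ne r$. The case $r=-1$ is excluded in the same way. Hence $|r|<1$, and $\pi(r-a+b)=r$ forces $a=b=1/2$.

It follows that $x$ is a convex combination of points $x_i$ with $\lambda F(x_i,y)<\alpha(r)$. Likewise, $y$ is a convex combination of points $y_j$ with $\lambda F(x,y_j)>\alpha(r)$. The functional $\lambda$ is nonnegative on the entire cross at $(x,y)$. So $\lambda F(\cdot,y)$ is quasiconvex and $\lambda F(x,\cdot)$ is quasiconcave, which gives

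$$\alpha(r)<\lambda F(x,y)<\alpha(r).$$

This contradiction completes Step 3.

*Step 4. The general case.*

Take $A_0,B_0,Q$ from Definition 3.6. Given finitely many pairs $(x_l,y_l)\in A\times B$, the sets

$$A_1=\operatorname{conv}(A_0\cup\{x_l\}_l),\qquad B_1=\operatorname{conv}(B_0\cup\{y_l\}_l)$$

are compact and convex. Apply Step 2 or Step 3 to the restrictions of the data to $A_1\times B_1$. We obtain a point of $A_1\times B_1$ that lies in $W(x',y')$ for all $(x',y')\in A_1\times B_1$.

This point satisfies (4.7) for all strategies in $A_1$ and $B_1$. Both alternatives of Definition 3.6 therefore fail at it, so it belongs to $Q$. Thus the closed subsets $Q\cap W(x',y')$ of the compact set $Q$ have the finite intersection property, and they have a common point. □

The next statement is the existence theorem that replaces [4, Theorem 4.6].

**Theorem 4.4.** *Let $F:A\times B\to Z$ be quasiconvex-concave and coercive. Problem (PVSPP) has a solution in each of the following cases:*

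i) *$C$ is separately regular, (H1) holds, and $F$ is continuous;*

ii) *$C$ is separately regular, (H2) holds, and $F$ is separately semicontinuous;*

iii) *(H3) holds, and $F$ is separately semicontinuous.*

*If $F$ is also Gâteaux differentiable in $x$, the solution can be chosen so that it solves (PVVIP) and satisfies (2.4).*

*Proof.* Lemma 3.8 and Theorem 4.3 give a point satisfying (4.7). By Definition 3.7 ii), this point satisfies (2.1) and (2.2).

For $x\in A$ and $0<t\le1$, relation (4.7) also gives

$$\frac{F(x^0+t(x-x^0),y^0)-F(x^0,y^0)}{t}\notin-K_1(x^0,y^0).$$

Since $K_1(x^0,y^0)$ is open, the same holds for the limit as $t\downarrow0$. This set contains both $\operatorname{int}C(x,y^0)$ and $\operatorname{int}C(x^0,y^0)$, which proves the last assertion. □

**Remark 4.5.** Suppose that the hypotheses of [4, Theorem 4.6] hold and that $B$ is convex. Then $F$ is coercive, with $A_0=\{\widehat u\}$, $B_0=B$ and $Q=(A\cap U)\times B$. Indeed, let $u\notin U$. If $y\notin T(u)$, alternative ii) of Definition 3.6 holds. If $y\in T(u)$, then (2.3) gives alternative i), with $x''=u$ and $x'=u+t(\widehat u-u)$ for small $t>0$.

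For $C$ independent of $x$, both conclusions of that theorem therefore become true after two additions. Each $-F(x,\cdot)$ should be naturally quasiconvex and lower semicontinuous, and the values of $C$ should be one-sided. For such cones (H1), (H2) and (H3) coincide. Examples 2.2 and 2.3 show that neither addition can simply be omitted.

**Remark 4.6.** Closed cone multifunctions, as used in [4], can also be treated when they depend on both variables. Suppose that $\dim Z<\infty$, that $A,B$ are compact, and that $C$ has closed graph. Suppose also that for each cross some functional is positive on all nonzero vectors of its cones. Then (PVSPP) is solvable for every separately semicontinuous quasiconvex-concave $F$.

To prove this, let $\lambda$ be such a functional for the cross at $(x^0,y^0)$. The points $(x,y)$ for which $C(x,y)$ contains a unit vector $z$ with $\lambda z\le0$ form a compact set. Its two projections miss $x^0$ and $y^0$, so $\lambda$ serves for all nearby crosses. A partition of unity now gives a continuous choice $\lambda_{x,y}$. Apply Theorem 4.3 ii) with $K(x,y)=\{z:\lambda_{x,y}z>0\}$.

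**Theorem 4.7.** *In i) and ii), assume that $C$ is regular. In each statement, $F$ ranges over the functions that are quasiconvex-concave with respect to the lifted cone.*

i) *Condition (H1) holds if and only if every lifted problem with $F$ continuous has a solution.*

ii) *Condition (H2) holds if and only if every lifted problem with $F$ separately semicontinuous has a solution.*

iii) *Condition (H3) holds if and only if every lifted problem with $F$ separately semicontinuous has a solution, when $\sigma$ and $\tau$ are allowed to be arbitrary maps.*

*Proof.* For the direct implications, apply Theorem 4.4 to $C'$ on the compact set $A'\times B'$. The converses are the three parts of Theorem 4.1. □

For instance, take the cone of Example 3.4 i). All its finite-dimensional lifted problems with biaffine $F$ are solvable, while some lifted biaffine problem on weakly compact convex subsets of Hilbert spaces is not.

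In infinite dimensions, the first two characterizations need no liftings.

**Theorem 4.8.** *Let $A$ and $B$ be infinite-dimensional closed convex subsets of Banach spaces $X$ and $Y$, and let $C$ be regular.*

i) *Condition (H1) holds if and only if (PVSPP) is solvable for all nonempty compact convex sets $A_1\subseteq A$, $B_1\subseteq B$ and all continuous quasiconvex-concave functions $F:A_1\times B_1\to Z$.*

ii) *Condition (H2) holds if and only if the same is true with "separately semicontinuous" in place of "continuous".*

*Proof.* The direct implications follow from Theorem 4.4. For the converses, take the unsolvable problem of Theorem 4.1 i) or ii). It suffices to approximate $\sigma$ and $\tau$ uniformly by injective continuous affine maps into $A$ and $B$. Such maps are affine homeomorphisms onto compact convex subsets, so they carry the perturbed problem, which is still unsolvable, to those subsets. We construct the approximation of $\sigma$; that of $\tau$ is identical.

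The span $E$ of $\sigma(A')$ is finite-dimensional, while

$$X_0=\operatorname{span}(A-A)=\bigcup_{c>0}c(A-A)$$

is infinite-dimensional. Choose inductively $\xi_n\in X_0$ and $\xi_n^*\in X^*$ as follows. Take $\xi_n$ in the kernels of $\xi_1^*,\dots,\xi_{n-1}^*$ and outside $E+\operatorname{span}\{\xi_1,\dots,\xi_{n-1}\}$. By the Hahn–Banach theorem, take $\xi_n^*$ vanishing on this last subspace, with $\xi_n^*\xi_n=1$. Then $\xi_n^*$ vanishes on $E$ and on every $\xi_l$ with $l\ne n$.

There are $p_n,q_n\in A$ such that $p_n-q_n$ is a positive multiple of $\xi_n$. By contracting each pair toward a fixed point of $A$, we may assume that both sequences are bounded.

There are also continuous affine functions $c_n:A'\to[-1,1]$, $n\ge1$, that separate the points of $A'$: use scaled coordinates with respect to an orthonormal basis. Define

$$j(x)=\sum_{n\ge1}2^{-n}\left(\frac{1+c_n(x)}2\,p_n+\frac{1-c_n(x)}2\,q_n\right).$$

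The series converges uniformly, so $j$ is a continuous affine map into the closed convex set $A$.

For $0<\theta<1$, put $\sigma_\theta=(1-\theta)\sigma+\theta j$. Then

$$\xi_n^*(\sigma_\theta x-\sigma_\theta x')=\theta\,2^{-n-1}\big(c_n(x)-c_n(x')\big)\,\xi_n^*(p_n-q_n).$$

The last factor is positive, so $\sigma_\theta$ is injective. Finally, $\sigma_\theta\to\sigma$ uniformly as $\theta\downarrow0$. □
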